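# Tight Bounds on Pruning for the Most Significant Substring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The most significant substring (MSS) of a string is the substring whose letter counts have the largest chi-square value against a given distribution. Sachan and Bhattacharya find it by evaluating some substrings and using their counts to skip others. They argue that this takes $O(n^{3/2})$ time on every string of length $n$. We disprove this claim and determine the worst-case cost of the technique, for every fixed alphabet and distribution.

Their algorithm takes $\Theta(n^{11/6})$ time in the worst case on two letters, and $\Theta(n^2)$ time on three or more. Every algorithm that justifies each skipped substring by the counts of one evaluated substring needs $\Omega(n^{7/4})$ evaluations on two letters and $\Omega(n^2)$ on three or more. The binary bound is attained in expectation by visiting the start positions in random order. The quadratic bound extends to branch and bound with polytopes having fixed facet directions.

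We also show how much randomness the $n^{3/2}$ bound needs. If each letter of an arbitrary string is redrawn from the null distribution with probability $\sigma$, their algorithm takes $O(n^{3/2}/\sqrt{\sigma})$ expected time. This is tight for three or more letters and $1/n\le\sigma\le 1/2$. All lower bounds are unconditional. They concern pruning algorithms, and not arbitrary algorithms for the MSS.

## 1. MOTIVATION

A stretch of a sequence is statistically significant when chance explains it poorly. Suppose the null hypothesis draws letters independently from an alphabet $\Sigma$ of size $k\ge2$, with positive probabilities $P=\{p_1,\ldots,p_k\}$. A substring of length $l$ with count vector $Y=(Y_1,\ldots,Y_k)$ is scored by Pearson's statistic

$$X^2=\sum_{a=1}^k\frac{(Y_a-lp_a)^2}{lp_a}. \tag{1}$$

The MSS is a substring attaining the largest score, $X^2_{max}$.

The algorithm of Sachan and Bhattacharya [11], which we call the *MSS algorithm*, tries each start position and extends the substring to the right. After an evaluation, it jumps over as many end positions as cannot beat the current record, whatever letters they hold. On strings from the null model this gives time $O(n^{3/2})$. Section 5.1 of [11] extends the bound to all inputs, on the ground that other strings have larger records and so allow longer jumps.

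However, a jump depends on the *difference* between the record and the current score, and this difference can stay small. For example, take the uniform distribution on $\{A,C,G,T\}$. Suppose that, for all large $s$ and $t$, the last $s$ letters before the midpoint have an excess $K\sqrt s$ of $A$ over $T$, and the first $t$ letters after it have an excess $K\sqrt t$ of $C$ over $G$. Suppose both parts are otherwise balanced. Up to rounding, their concatenation has

$$X^2=\frac{2(K^2s+K^2t)}{s+t}=2K^2,$$

whatever $s$ and $t$ are. Thus a constant fraction of all substrings can be nearly tied for the record. This leads to three problems.

PROBLEM 1 (WORST CASE). *Find the largest number of evaluations made by the MSS algorithm on a string of length $n$.*

PROBLEM 2 (BEST POSSIBLE PRUNING). *Find how far that number can be reduced by a better order of evaluation and by stronger deductions from the counts of an evaluated substring.*

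PROBLEM 3 (NOISY STRINGS). *Find the expected cost of the MSS algorithm when each letter of a worst-case string is independently redrawn from $P$ with probability $\sigma$.*

Table 1 gives our answers. The algorithms allowed in Problem 2 are called *local* (Definition 2).

| | $k=2$ | $k\ge3$ |
|---|---|---|
| MSS algorithm | $\Theta(n^{11/6})$ | $\Theta(n^2)$ |
| Best randomized local algorithm | $\Theta(n^{7/4})$ | $\Theta(n^2)$ |
| MSS algorithm with noise, $1/n\le\sigma\le1/2$ | $O(n^{3/2}/\sqrt\sigma)$ | $\Theta(n^{3/2}/\sqrt\sigma)$ |

Table 1: Expected number of evaluations on the worst string, for any fixed $P$.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 constructs the hard strings. Section 5 proves the matching upper bounds and treats noise. Section 6 covers the other problems of [11], and Section 7 concludes.

## 2. RELATED WORK

Dutta and Bhattacharya [6] gave heuristics for the MSS, and the chain cover technique studied here is from [11]. To our knowledge, no worst-case lower bound above $n^{3/2}$ and no valid subquadratic worst-case upper bound has been published for this technique.

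For two letters, the MSS can also be found without pruning. The score is then a convex function of two counts, so the constrained Minkowski sums of Bernholt, Eisenbrand and Hofmeister [2] give $O(n)$ time. Our binary lower bound therefore separates local pruning from that geometric method. The method is planar and does not cover larger alphabets. Another common approach is branch and bound with an interval for each count, as in efficient subwindow search [9]. Theorem 2 applies to bounds of that kind.

Jumping by an amount proportional to the distance from the record is also the principle of Lipschitz optimization [10]. Hansen, Jaumard and Lu [8], and Bachoc, Cesari and Gerchinovitz [1], express its cost through the sizes of near-optimal sets. Lemmas 1 and 2 are discrete versions of their idea. A general Lipschitz function may be constant, but the $\Theta(n^2)$ substring scores are all determined by $n$ letters. Our task is to find how flat such a family of scores can be.

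The exponent $7/4$ reflects the square-root law for sublevel sets of a function with nonvanishing mixed derivative; see Carbery, Christ and Wright [3]. The proof of Lemma 9 uses the standard passage from oscillatory sums to such estimates. The exponent $11/6$ comes from near-tangencies in a three-parameter family of curves, the setting of Wolff's circular maximal theorem [16]. Our curves all lie on one side of a fixed path. This allows an elementary alternation argument of Davenport–Schinzel type [13], with no loss in the exponent.

We also use greedy rounding as in the chairman assignment problem [15], backwards analysis [12], and the rarity of records in a random order, as exploited by Chan [4]. Problem 3 is an instance of smoothed analysis [14].

## 3. DEFINITIONS AND OBSERVATIONS

Throughout, $P$ is fixed, $p_{min}=\min_a p_a$, and $n$ is sufficiently large. Constants depend only on $P$ unless stated otherwise. For $0\le i<j\le n$, the *pair* $(i,j)$ denotes the substring $S[i+1\ldots j]$. The pairs with a given $i$ form *row* $i$.

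We view the string as a walk. Let $v_a\in\mathbb R^k$ have $b$-th coordinate $(\delta_{ab}-p_b)/\sqrt{p_b}$, and put

$$W_j=\sum_{r=1}^{j}v_{S[r]},\qquad V(i,j)=W_j-W_i,\qquad Z(i,j)=\frac{\|V(i,j)\|}{\sqrt{j-i}}.$$

By (1), $Z(i,j)^2$ is the $X^2$ value of the pair. We write $\mu^*=\max Z=\sqrt{X^2_{max}}$.

The vectors $v_a$ are affinely independent and satisfy $\sum_a p_av_a=0$. They are therefore the vertices of a simplex in a subspace $H$ of dimension $k-1$, with the origin in its interior. Let $\rho=\max_a\|v_a\|=\sqrt{1/p_{min}-1}\ge1$. Fix $\beta>0$ such that the simplex contains the ball of radius $\beta$ about the origin of $H$.

For any unit vector $u\in H$, there are letters $a,b$ with $\langle u,v_a\rangle\ge\beta$ and $\langle u,v_b\rangle\le-\beta$. Taking $u$ along $V$, we see that every $V\in H$ has letters $a\ne b$ such that

$$\|V+hv_a\|\ge\|V\|+\beta h,\qquad \|V+h(v_a-v_b)\|\ge\|V\|+2\beta h\qquad\text{for all }h\ge0. \tag{2}$$

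DEFINITION 1 (SLACK). *The slack of $(i,j)$ at level $\mu$ is $g_\mu(i,j)=\mu\sqrt{j-i}-\|V(i,j)\|$.*

A *chain cover* [11] is a substring followed by $x$ copies of one letter. Algorithm 1 takes the longest jump for which no chain cover beats the record.[^1]

**Algorithm 1** The MSS algorithm of [11]

```
1: μ ← 0
2: for i = n−1 down to 0 do
3:    j ← i+1
4:    while j ≤ n do
5:       evaluate (i,j) and set μ ← max(μ, Z(i,j))
6:       x ← largest integer with ‖V(i,j) + x·v_a‖ ≤ μ·√(j−i+x) for all a
7:       j ← j+x+1
8: return μ²
```

[^1]: The pseudocode in [11] selects the covering letter using $x$ before $x$ is computed, and rounds a root upward. Line 6 is the longest jump justified by Theorem 1 of [11].

After squaring, each condition in line 6 is a convex quadratic inequality that holds at $0$. It therefore holds for every $x'\in[0,x]$. Since $V(i,j+x')$ is a convex combination of the vectors $V(i,j)+x'v_a$, no skipped pair exceeds the level $\mu$. With prefix counts, an iteration takes $O(k)$ arithmetic operations, so we measure time by the number of evaluations. By the triangle inequality,

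$$x\ge\lfloor g_\mu(i,j)/\rho\rfloor. \tag{3}$$

The next definition allows every valid deduction from the counts of one substring.

DEFINITION 2 (LOCAL ALGORITHM). *A pair $(i,j)$ dismisses $(i',j')$ at level $\mu$ if $Z(i',j')\le\mu$ in every string of length $n$ that has the same count vector as $S$ on $(i,j)$. An algorithm for the MSS is local if, when it stops, every pair has been evaluated or is dismissed at level $\mu^*$ by some evaluated pair.*

Algorithm 1 is local. A local algorithm may also work in any order, move both ends of a substring in both directions, and know $\mu^*$ in advance.

Call a string *$D$-mixed* if every $D$ consecutive positions contain all the letters. In such a string, a pair of small slack can be dismissed only from nearby.

LEMMA 1. *Let $S$ be $D$-mixed and let $h\ge1$ be an integer. Suppose $g_\mu(i',j')<2\beta h$ and $j'-i'\ge3hD$. If $(i,j)$ dismisses $(i',j')$ at level $\mu$, then $|i-i'|<hD$ and $|j-j'|<hD$.*

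PROOF. Let $I$ and $I'$ be the sets of positions of the two substrings, and take $a,b$ from (2) for $V(i',j')$. Replacing $h$ copies of $b$ in $I'$ by $a$ makes $Z(i',j')>\mu$. So this cannot be done while preserving the counts on $I$.

If $I'\setminus I$ contained $hD$ consecutive positions, we could make the replacement there. Hence each of its at most two components is shorter than $hD$, and $|I\cap I'|>hD$. If $I\setminus I'$ contained $hD$ consecutive positions, we could exchange $h$ copies of $a$ there with $h$ copies of $b$ in $I\cap I'$. Hence its components are also shorter than $hD$. As $I$ and $I'$ overlap, the claim follows. □

Conversely, Algorithm 1 is fast when few pairs have small slack. For $L=1,2,4,\ldots$ with $L\le n$, we say that $(i,j)$ has *scale* $L$ if $L\le j-i<2L$. Sums over $G$ also run over $1,2,4,\ldots$.

LEMMA 2. *Suppose the level is at least $\nu\ge0$ when row $i$ begins. Let $N(G)$ be the number of pairs of scale $L$ in this row with $g_\nu\le G$. The number of evaluations of scale $L$ in the row is $O(1+\sum_G N(G)/G)$.*

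PROOF. If $\nu\ge4\rho\sqrt L$, every pair of scale $L$ has slack at least $2\rho L$. By (3), at most one is evaluated.

Otherwise, $d(j)=\max\{g_\nu(i,j),0\}$ changes by at most $3\rho$ between consecutive positions of this scale. To an evaluated position $j$, assign the positions $j,\ldots,j+\lfloor d(j)/\rho\rfloor$. By (3), these sets are disjoint, and all but the last lie within the scale.

Each set within the scale has at least $(1+d(j))/(2\rho)$ elements, on which $d\le4d(j)$. It therefore contributes at least $1/(8\rho)$ to $\sum_{j'}1/(1+d(j'))$. Rounding $\max\{1,d(j')\}$ up to a power of two shows that this sum is at most $2\sum_GN(G)/G$. □

## 4. THE HARD STRINGS

We design continuous curves and then follow them with strings.

LEMMA 3. *There is a constant integer $D$ with the following property. For every $(\beta/2)$-Lipschitz map $f:[0,n]\to H$, some $D$-mixed string satisfies $\|V(i,j)-(f(j)-f(i))\|\le D$ for all pairs.*

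PROOF. The point $2(f(j)-f(j-1))$ lies in the simplex. Averaging its barycentric coordinates with $P$ gives a probability vector $q_j$ with $q_{j,a}\ge p_a/2$ and $\sum_aq_{j,a}v_a=f(j)-f(j-1)$.

Keep a vector of deficits, initially zero. At step $j$, add $q_j$ to it, write a letter of largest deficit, and subtract one from that deficit. The chosen deficit was positive, so all deficits stay above $-1$. After each step they sum to zero, so they are below $k-1$.

Thus the count of $a$ in $(i,j)$ differs from $\sum_{i<r\le j}q_{r,a}$ by less than $k$. Any integer $D\ge\max\{k^2\rho,\,2k/p_{min}\}$ works. □

DEFINITION 3 (PROFILE). *A profile is a 1-Lipschitz map $F:[t_0,t_n]\to H$ with $4\le t_n-t_0\le32$. Put*

$$m=\frac{n}{t_n-t_0},\qquad t_j=t_0+\frac jm,\qquad \Phi(s,t)=\frac{\|F(t)-F(s)\|}{\sqrt{t-s}}.$$

*For $2D\le K\le\beta\sqrt m/2$, let $S(F,K)$ be the string given by Lemma 3 for $f(j)=K\sqrt m\,F(t_j)$.*

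LEMMA 4. *In $S(F,K)$, every pair satisfies*

$$Z(i,j)\le K\max\{1,\Phi(t_i,t_j)\}+2D/\sqrt m.$$

*Every pair with $j-i\ge m$ also satisfies $Z(i,j)\ge K\Phi(t_i,t_j)-D/\sqrt m$.*

PROOF. Lemma 3 gives $|Z(i,j)-K\Phi(t_i,t_j)|\le D/\sqrt{j-i}$. This settles all pairs with $j-i\ge m/4$. For shorter pairs, the Lipschitz condition gives $\Phi\le1/2$, so $Z\le K/2+D\le K$. □

Below we use the function $\phi(t)=\min\{t,\sqrt t\}$ for $t\ge0$. It is increasing, concave and 1-Lipschitz, with $\phi(0)=0$. Hence

$$|\phi(t)-\phi(s)|\le\phi(|t-s|)\le\sqrt{|t-s|}. \tag{4}$$

### 4.1 Three or More Letters

THEOREM 1. *For $k\ge3$, there is a string of length $n$ on which every local algorithm makes $\Omega(n^2)$ evaluations.*

PROOF. Choose orthonormal vectors $e_1,e_2\in H$. Define a profile on $[-2,2]$ by

$$F(t)=\phi(t)e_1,\qquad F(-t)=\phi(t)e_2\qquad(0\le t\le2). \tag{5}$$

By (4), $\Phi\le1$ when both arguments have the same sign. For $s,t>0$,

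$$\Phi(-s,t)^2=\frac{\phi(s)^2+\phi(t)^2}{s+t}\le1,$$

with equality whenever $s,t\ge1$.

Take $S(F,K)$ for any admissible $K$; here $m=n/4$. By Lemma 4, $\mu^*\le\bar\mu:=K+2D/\sqrt m$. At least $n^2/16$ pairs have $t_i\le-1$ and $t_j\ge1$. Each has $Z\ge K-D/\sqrt m$, and so has slack at most $6D$ at level $\bar\mu$. By Lemma 1, an evaluated pair dismisses only $O(1)$ of them. □

Branch and bound methods use more than one count vector at a time. For instance, they may enclose a whole family of substrings between lower and upper bounds on each count. The same profile defeats them too.

DEFINITION 4 (SAFE BOX). *For a finite set $\mathcal N\subset\mathbb R^k$, an $\mathcal N$-box is a bounded set of the form $\{Y\in\mathbb R^k:\langle d,Y\rangle\le b_d\text{ for all }d\in\mathcal N\}$. It is safe if all its points satisfy $\|\sum_aY_av_a\|^2\le X^2_{max}\sum_aY_a$.*

Safety says that the score does not exceed $X^2_{max}$ on the box. For a suitable $\mathcal N$, the boxes include single points, products of intervals, and the simplices spanned by a substring and its chain covers.

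THEOREM 2. *Let $k\ge3$ and fix a finite set $\mathcal N$. There is a string of length $n$ such that covering the count vectors of its substrings requires $\Omega(n^2)$ safe $\mathcal N$-boxes. The constant depends on $P$ and $\mathcal N$.*

PROOF. Use the linear coordinates $z=(V,l)=(\sum Y_av_a,\sum Y_a)\in H\times\mathbb R$, and express the normals $\mathcal N$ in these coordinates. Let $\mathcal U$ be the union of the proper subspaces spanned by subsets of $\mathcal N$. It is a closed, nowhere dense cone.

As $c\in(0,\beta/2)$ and the orthonormal pair $e_1,e_2$ vary, the positive multiples of

$$\theta_0=(2c(e_1-e_2),\,-c^2)$$

fill a nonempty open set. Fix a choice with $\theta_0\notin\mathcal U$. Take the profile (5) with $K=c\sqrt m$, and write $M=X^2_{max}$. Lemma 4 gives $M=c^2m+O(1)$.

Consider the $\Omega(n^2)$ pairs with $t_i=-s$, $t_j=t$ and $s,t\in[1,1+\epsilon]$, where $\epsilon>0$ is a small constant. For the point $z=(V,l)$ of such a pair,

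$$V=cm(\sqrt t\,e_1-\sqrt s\,e_2)+O(1),\qquad Ml-\|V\|^2=O(m). \tag{6}$$

The vector $\theta=(2V,-M)/m$ equals $\theta_0+O(\epsilon+1/m)$, so its distance from $\mathcal U$ is $\Omega(1)$. Any point $z'=(V',l')$ of a safe box has $2\langle V,V'\rangle\le\|V\|^2+Ml'$. Hence

$$\langle\theta,z'-z\rangle\le(Ml-\|V\|^2)/m=O(1). \tag{7}$$

Suppose a safe box contains $z$, and let $z'$ be a vertex of it maximizing $\langle\theta,\cdot\rangle$. By linear programming duality and Carathéodory's theorem, $\theta=\sum_r\alpha_rd_r$, where $\alpha_r\ge0$ and the $d_r$ are linearly independent normals of constraints tight at $z'$. Since $\theta$ is at distance $\Omega(1)$ from $\mathcal U$, there are exactly $k$ terms and each $\alpha_r=\Omega(1)$.

The numbers $\langle d_r,z'-z\rangle$ are nonnegative, so by (7) each is $O(1)$. The $d_r$ form one of finitely many bases. Therefore $z$ lies within distance $O(1)$ of a vertex of the box.

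A box has $O(1)$ vertices. By (6), knowing $V$ up to $O(1)$ determines both $i$ and $j$ up to $O(1)$. So a safe box covers only $O(1)$ of our pairs. □

Theorem 2 concerns count vectors rather than positions. It therefore still applies if equal substrings are first merged, for example with a suffix tree.

### 4.2 Two Letters

For $k=2$ we identify $H$ with $\mathbb R$. There are no orthogonal directions, but a band of pairs can still be nearly tied.

THEOREM 3. *For $k=2$, there is a string of length $n$ on which every local algorithm makes $\Omega(n^{7/4})$ evaluations.*

PROOF. Take the profile $F(\pm t)=\pm\phi(t)/\sqrt2$ for $0\le t\le2$. We have $\Phi\le1$, by (4) and the inequality $(\sqrt s+\sqrt t)^2\le2(s+t)$. Hence in $S(F,K)$ we again have $\mu^*\le\bar\mu:=K+2D/\sqrt m$. For $s,t\in[1,2]$,

$$\Phi(-s,t)\ge\Phi(-s,t)^2=1-\frac{(\sqrt s-\sqrt t)^2}{2(s+t)}\ge1-(s-t)^2.$$

There are $\Omega(n^{7/4}K^{-1/2})$ pairs with $t_i=-s$ and $t_j=t$ in this range and $|s-t|\le K^{-1/2}m^{-1/4}$. By Lemma 4, each has $Z\ge K-(D+1)/\sqrt m$, and so has slack $O(1)$ at level $\bar\mu$. By Lemma 1, an evaluated pair dismisses $O(1)$ of them. Now take $K=2D$. □

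### 4.3 A Rising Record

Algorithm 1 can be made slower still, because it compares each row only with the rows already seen. We construct a profile whose record keeps rising, at a rate that makes many rows unusually flat near their maximum.

LEMMA 5. *Let $1/\lambda$ be a positive even integer. There is a real-valued profile with $1/(2\lambda)$ disjoint axis-parallel rectangles of points $(s,t)$, each with sides at least $2\lambda$, on which $t-s\ge4$ and*

$$\Phi(s,t)\ge\max\Big\{1,\ \sup_{s\le s'<t'}\Phi(s',t')\Big\}-\lambda^3.$$

PROOF. Put $x_r=1+r\lambda$, and call $[x_r,x_{r+1}]$ *cell* $r$, for $0\le r<1/\lambda$. Define continuous functions $A,\tau$ on $[1,2]$ by $A(1)=1$, $\tau(1)=2$ and, inside cell $r$,

$$\begin{aligned}A'&=-A/(x+x_r),&\tau'&=(x+x_r)A&&\text{if $r$ is even},\\ A'&=0,&\tau'&=2(x+x_r)A&&\text{if $r$ is odd}.\end{aligned}$$

The function $A$ is nonincreasing. The even cells have total length $1/2$, so $A\ge e^{-1/4}>3/4$. The quantity $(x+x_r)A(x)$ starts at $2$, is constant on even cells, and otherwise increases. Hence $2\le\tau'\le8$.

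For $x,y\in[1,2]$, let

$$q_x(y)=A(x)(x+y)^2-\tau(x),\qquad T(y)=\max_{1\le x\le2}q_x(y).$$

Each $q_x$ has slopes in $[3,8]$, and so does $T$. Inside cell $r$, differentiation gives

$$\frac{\partial q_x(y)}{\partial x}=\begin{cases}-A(x)\,(y-x_r)^2/(x+x_r)&\text{if $r$ is even},\\ 2A(x)\,(y-x_r)&\text{if $r$ is odd}.\end{cases} \tag{8}$$

At $y=1$ this is never positive, so $T(1)=q_1(1)=2$.

We now specify time as a function of height:

$$\psi(y)=\begin{cases}-\tau(-y)&-2\le y\le-1,\\ 2y&-1\le y\le1,\\ T(y)&1\le y\le2.\end{cases}$$

This function is continuous with slopes in $[2,8]$. Its inverse $F$ is therefore a profile. We establish two properties of it.

(i) *For $x\in[1,2]$ and $-x\le y\le y'\le2$,*

$$\psi(y')-\psi(y)\ge A(x)(y'-y)^2. \tag{9}$$

If $y'-y\le2$, this holds because $\psi$ has slope at least $2$ and $A\le1$. If $y=-x'\le-1$ and $y'\ge1$, then

$$T(y')+\tau(x')\ge A(x')(x'+y')^2\ge A(x)(x'+y')^2,$$

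as required. In the remaining case, exactly one of $y,y'$ lies in $(-1,1)$. The left side of (9) minus the right side is concave in that variable on $[-1,1]$. It is nonnegative at $\pm1$ by the first two cases. This proves (9).

(ii) *If $x$ and $y$ lie in the same even cell $r$, then $T(y)\le q_x(y)+\lambda^3/2$.*

Fix $y$ and consider $q_{x'}(y)$ as a function of $x'$. By (8), it is nonincreasing for $x'\ge x_r$.

Group the earlier cells as $(u,u+1)$ with $u$ even, and put $d=y-x_u\in[2\lambda,1]$. Across cell $u$ the function falls, by at most $\lambda d^2/2\le\lambda d/2$. Across cell $u+1$ it rises, by at least $\frac32\lambda(d-\lambda)\ge\frac34\lambda d$. Its maximum on each group is therefore at the right end.

It follows that $T(y)=q_{x_r}(y)$. Within cell $r$, the function falls by at most $\lambda^3/2$, by (8). This proves (ii).

Each even cell gives a rectangle of points $(s,t)=(-\tau(x),T(y))$, with $x,y$ in that cell. These rectangles are disjoint, have sides at least $2\lambda$, and satisfy $t-s\ge4$. By (i) and $A\le1$, the maximum in the lemma is at most $A(x)^{-1/2}$. By (ii),

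$$\Phi(s,t)^{-2}=\frac{T(y)+\tau(x)}{(x+y)^2}\le A(x)+\frac{\lambda^3}{8}.$$

Since $A>3/4$, this gives $\Phi(s,t)\ge A(x)^{-1/2}-\lambda^3$. □

THEOREM 4. *For $k=2$, there is a string of length $n$ on which Algorithm 1 makes $\Omega(n^{11/6})$ evaluations.*

PROOF. Apply Lemma 5 with $1/\lambda=2\lceil n^{1/6}\rceil$, and take $S(F,K)$ with $K=2D$. The rectangles contain $(t_i,t_j)$ for $\Omega(\lambda^{-1}(\lambda m)^2)=\Omega(n^{11/6})$ pairs.

While row $i$ is processed, the level is the $Z$ value of some pair in a row $i'\ge i$. By Lemmas 4 and 5, each of our pairs in row $i$ has slack at most

$$\sqrt n\,(K\lambda^3+3D/\sqrt m)=O(1)$$

at that level. It is either evaluated or dismissed at such a level. By Lemma 1, each evaluation accounts for $O(1)$ of these pairs. □

## 5. ANALYSIS OF THE MSS ALGORITHM

Theorem 1 is tight because there are only $O(n^2)$ pairs. We now show that Theorems 3 and 4 are tight as well.

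### 5.1 The Worst Case for Two Letters

LEMMA 6. *Let $k=2$. Let $\mathcal R$ be a set of rows with levels $\nu_i\ge\beta$, such that $g_{\nu_i}(i,j)\ge-\rho$ for all $i\in\mathcal R$ and $j>i$. For $G\ge1$, the number of pairs of scale $L$ in these rows with $g_{\nu_i}(i,j)\le G$ is $O(nL^{5/6}G^{1/3})$. If all the levels are equal, it is $O(nL^{3/4}G^{1/2})$.*

PROOF. Put $\Delta=\lceil CL^{5/6}G^{1/3}\rceil$ in the first case and $\Delta=\lceil CL^{3/4}G^{1/2}\rceil$ in the second, where $C$ is a large constant. We must prove the bound $O(n\Delta)$. This is trivial if $\Delta>L$, so assume $\Delta\le L$. We count the pairs with $V(i,j)\ge0$. The others are handled by replacing $W$ with $-W$.

Split the rows into $O(n/L)$ blocks of at most $\lceil L/8\rceil$ consecutive rows, and fix a block. Let $J$ be the smallest real interval containing the end positions of its pairs of scale $L$. For every row $i$ of the block and every $s\in J$,

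$$7L/8\le s-i\le17L/8. \tag{10}$$

For each row $i\in\mathcal R$ of the block, define the curve $u_i(s)=W_i+\nu_i\sqrt{s-i}$. By assumption, $u_i(j)\ge W_j-\rho$ at all integers $j\in J$. Say that $i$ *touches* $j$ if $u_i(j)\le W_j+G$. Every pair that we are counting is a touch.

Suppose that two different rows *alternate*: $i$ touches $j_1,j_3$ and $i'$ touches $j_2,j_4$, where $j_1<j_2<j_3<j_4$ lie in $J$ and are at least $\Delta$ apart. We show that $|i-i'|<\Delta$.

Put $d=u_i-u_{i'}$ and $G'=G+\rho$. Then $d(j_1),d(j_3)\le G'$ and $d(j_2),d(j_4)\ge-G'$. Of the three successive chord slopes of $d$, the first and third are at least $-2G'/\Delta$, and the second is at most $2G'/\Delta$. So the second divided difference is at most $2G'/\Delta^2$ on $j_1,j_2,j_3$, and at least $-2G'/\Delta^2$ on $j_2,j_3,j_4$. The mean value and intermediate value theorems give $s_1,s_2\in J$ with

$$|d'(s_1)|\le2G'/\Delta,\qquad |d''(s_2)|\le4G'/\Delta^2.$$

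On $J$, both curves have $u'=\Omega(L^{-1/2})$ and $-u''=\Omega(L^{-3/2})$. Put $\ell(s)=\ln\frac{s-i}{s-i'}$. Applying $|\ln y-\ln y'|\le|y-y'|/\min\{y,y'\}$ to the first derivatives and to the negated second derivatives gives

$$\Big|\ln\frac{\nu_i}{\nu_{i'}}-\frac12\ell(s_1)\Big|=O\Big(\frac{GL^{1/2}}{\Delta}\Big),\qquad\Big|\ln\frac{\nu_i}{\nu_{i'}}-\frac32\ell(s_2)\Big|=O\Big(\frac{GL^{3/2}}{\Delta^2}\Big). \tag{11}$$

The function $\ell$ has constant sign, and by (10),

$$\frac{8|i-i'|}{17L}\le|\ell(s)|\le\frac{8|i-i'|}{7L}.$$

Since $24/17-8/7>1/4$, we have $|3\ell(s_2)-\ell(s_1)|\ge|i-i'|/(4L)$. Combining the two estimates in (11) and using $\Delta\le L$ gives $|i-i'|=O(GL^{5/2}/\Delta^2)$. If the levels are equal, the first estimate alone gives $|i-i'|=O(GL^{3/2}/\Delta)$. In either case, $|i-i'|<\Delta$ when $C$ is large enough.

Now fix one residue class modulo $\Delta$ for the rows and one for the end positions. Each has $O(L/\Delta)$ members, and no two of these rows alternate on these positions. By Lemma 8 in the appendix, there are $O(L/\Delta)$ touches between them. Summing over the $\Delta^2$ choices of classes and the $O(n/L)$ blocks gives $O(n\Delta)$. □

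THEOREM 5. *For $k=2$, Algorithm 1 makes $O(n^{11/6})$ evaluations on every string.*

PROOF. Row $n-1$ costs one evaluation. For $i<n-1$, let $\nu_i$ be the level when row $i$ begins. Then $\nu_i\ge\min_a\|v_a\|\ge\beta$. Also, $\nu_i$ is at least every $Z$ value in row $i+1$. Prepending one letter changes $V$ by at most $\rho$, so

$$g_{\nu_i}(i,j)\ge-\rho\qquad\text{for all }j>i. \tag{12}$$

By Lemmas 2 and 6, the number of evaluations of scale $L$ is

$$O\Big(n+\sum_GnL^{5/6}G^{-2/3}\Big)=O(nL^{5/6}).$$

Summing over the scales proves the theorem. □

### 5.2 An Optimal Local Algorithm

The strings of Theorem 4 rely on the order of the rows. Shuffling that order is enough to match Theorem 3.

THEOREM 6. *Let $k=2$, and let line 2 of Algorithm 1 visit the rows in uniformly random order. The resulting algorithm is local, always finds the MSS, and makes $O(n^{7/4})$ evaluations in expectation on every string.*

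PROOF. Locality and correctness do not depend on the order. Put $z_i=\max_jZ(i,j)\ge\beta$. After any set of rows has been processed, the level is the largest $z_i$ among them.

For $\nu\ge z_i$, let $c_i(\nu)$ be the cost of row $i$ when it begins at level $\nu$. Lemma 2 and the second bound of Lemma 6 give a constant $C$ such that

$$\sum_{i:\,z_i\le\nu}c_i(\nu)\le Cn^{7/4}\qquad\text{for every }\nu. \tag{13}$$

The $r$-th row visited raises the level with probability at most $1/r$, and it costs at most $n$. Rows that raise the level therefore cost $O(n\log n)$ in expectation. Let $\xi_r$ be the cost of the $r$-th row if it does not raise the level, and zero otherwise.

For $r\le n/2$, condition on the first $r-1$ rows. This fixes the starting level, and the next row is uniform among at least $n/2$ rows. By (13), $E[\xi_r]\le2Cn^{3/4}$.

For $r>n/2$, condition on the *set* of the first $r$ rows, and let $\nu$ be its largest $z_i$. The $r$-th row is uniform in this set. If it does not raise the level, it begins at level $\nu$. Again (13) gives $E[\xi_r]\le2Cn^{3/4}$. Summing over $r$ completes the proof. □

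### 5.3 Nature of the String

We return to the original order of rows and to any $k\ge2$. The *$\sigma$-perturbation* of a string marks each position independently with probability $\sigma$, and redraws the marked letters independently from $P$. For $\sigma=1$ this is the null model. We first show that noise makes small slack rare.

LEMMA 7. *Run Algorithm 1 on the $\sigma$-perturbation of any string. Fix a row $i<n-1$ and a scale $L$, and let $\nu_i$ be the level when the row begins. For $1\le G\le\sqrt{\sigma L}$, the number $N(G)$ of pairs of scale $L$ in this row with $g_{\nu_i}\le G$ satisfies*

$$E[N(G)]=O(L\gamma^{3/2}),\qquad\text{where }\gamma=G/\sqrt{\sigma L}.$$

PROOF. Let $J$ be the set of end positions of this row and scale, assumed nonempty, and let $z^*=\max_{j\in J}Z(i,j)$. The proof of (12) works for every $k$ and gives $\nu_i\ge z^*-\rho/\sqrt L$. So $g_{\nu_i}(i,j)\le G$ implies

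$$g_{z^*}(i,j)\le G+2\rho<2\beta h,\qquad\text{where }h=\Big\lfloor\frac{G+2\rho}{2\beta}\Big\rfloor+1=O(G).$$

Put $w=\lceil L\gamma^{3/2}\rceil$. Since $L\gamma^{3/2}\ge L\gamma^2\ge1$, we have $w\le2L\gamma^{3/2}$. Discard the at most $2w$ positions $j\in J$ for which $j-w$ or $j+w$ lies outside $J$. For each remaining $j$, let

$$\zeta_j=\max\{Z(i,j'):j'\in J,\ |j'-j|\ge w\}.$$

Let $\mathcal A_j$ be the event $g_{\zeta_j}(i,j)<2\beta h$, and let $\mathcal B_j$ be the event $g_{\zeta_j}(i,j)<0$. If $j$ is counted by $N(G)$, then $\mathcal A_j$ holds. If $\mathcal B_j$ holds, every maximizer of $Z(i,\cdot)$ on $J$ is at distance less than $w$ from $j$. Hence $\sum_j\Pr(\mathcal B_j)\le2w$. We claim that

$$\Pr(\mathcal A_j)\le9k^2\Pr(\mathcal B_j)+4k\exp\Big(-\frac{\sigma wp_{min}}{48h^2}\Big). \tag{14}$$

We may assume $\sigma wp_{min}\ge4h^2$, since otherwise the last term exceeds one. Let $U$ and $U'$ be the count vectors of the redrawn letters in positions $(j-w,j]$ and $(j,j+w]$ respectively. Each $U_a$ and $U'_a$ is binomial with mean $\sigma wp_a$. Call $(U,U')$ *typical* if all these counts are within a factor $1\pm1/(4h)$ of their means. By the Chernoff bound [5], the last term of (14) bounds the probability of not being typical.

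Now condition on the set of marked positions and on all letters outside $(j-w,j+w]$. Then $U$ and $U'$ are independent multinomial vectors. The vector $V(i,j)$ is a function of $U$, while $\zeta_j$ is a function of $U+U'$.

Given a typical outcome in $\mathcal A_j$, take $a,b$ from (2) for $V(i,j)$. Move $h$ units from $U_b$ to $U_a$, and $h$ units from $U'_a$ to $U'_b$. This preserves $\zeta_j$ and increases $\|V(i,j)\|$ by at least $2\beta h$. The new outcome therefore lies in $\mathcal B_j$.

Since $h\le\sigma wp_{min}/(4h)$, the new counts are positive, and the probability of $U$ is multiplied by

$$\frac{U_a!\,U_b!}{(U_a+h)!\,(U_b-h)!}\Big(\frac{p_a}{p_b}\Big)^h\ge\Big(\frac{(U_b-h)/p_b}{(U_a+h)/p_a}\Big)^h\ge\Big(\frac{2h-1}{2h+1}\Big)^h\ge\frac13.$$

The same bound holds for $U'$. Each new outcome has at most $k^2$ preimages, one for each choice of $(a,b)$. Summing over outcomes and removing the conditioning proves (14).

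Finally, $\sigma w/h^2=\Omega(\gamma^{-1/2})$, so the last term of (14) is $O(\gamma^{3/2})$. Summing (14) over $j$ proves the lemma. □

THEOREM 7. *For $k\ge2$ and $0<\sigma\le1$, Algorithm 1 makes $O(n^{3/2}/\sqrt\sigma)$ evaluations in expectation on the $\sigma$-perturbation of any string. For $k\ge3$ and $1/n\le\sigma\le1/2$, there is a string for which this expectation is $\Omega(n^{3/2}/\sqrt\sigma)$.*

PROOF. For the upper bound, apply Lemma 2 to each row and scale. Use Lemma 7 for $G\le\sqrt{\sigma L}$, and use $N(G)\le L$ for larger $G$. Both parts of $\sum_GE[N(G)]/G$ are bounded by geometric series of sum $O(\sqrt{L/\sigma})$. Summing over scales and rows gives the bound.

For the lower bound, perturb $S(F,K)$, where $F$ is the profile (5) and $K=\beta\sqrt m/2$. Let $f$ be as in Definition 3. The steps of the perturbed walk are independent. Each has mean $1-\sigma$ times the original step, and total variance at most $4\rho^2\sigma$. By Kolmogorov's maximal inequality, with probability at least $3/4$ the walk stays within $4\rho\sqrt{\sigma n}$ of its mean. On this event, all pairs of the perturbed string satisfy

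$$\|V(i,j)-(1-\sigma)(f(j)-f(i))\|\le R:=D+8\rho\sqrt{\sigma n}=O(\sqrt{\sigma n}). \tag{15}$$

Put $K'=(1-\sigma)K=\Theta(\sqrt n)$. Pairs of length at most $(K'/\rho)^2$ have $Z\le K'$. By (15) and $\Phi\le1$, longer pairs have $Z\le K'+\rho R/K'$. So $\mu^*\le K'+O(R/\sqrt n)$. The $\Omega(n^2)$ pairs with $\Phi=1$ therefore have slack $O(R)$ at level $\mu^*$.

Suppose such a pair $(i,j+x)$ is skipped after the evaluation of $(i,j)$. Line 6 and (2) give

$$\|V(i,j)\|+\beta x\le\mu^*\sqrt{j+x-i}.$$

Since $f$ is $(\beta/2)$-Lipschitz, (15) gives $\|V(i,j+x)\|\le\|V(i,j)\|+\beta x/2+R$. Together these imply $\beta x/2\le g_{\mu^*}(i,j+x)+R=O(R)$. Thus each evaluation accounts for $O(R)$ of these pairs, and there are $\Omega(n^2/R)$ evaluations. □

## 6. OTHER VARIANTS OF THE PROBLEM

### 6.1 Top-t Substrings

An algorithm for the $t$ best substrings can dismiss a pair only at a level at most $\mu^*$. So Theorems 1 and 3 hold unchanged for algorithms that evaluate or dismiss every pair. The top-$t$ algorithm of [11] prunes at a level no higher than the running record, so Theorem 4 also holds for it.

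### 6.2 Significance Greater Than a Threshold

Here all pairs with $X^2>\alpha_0$ must be reported, and the level is fixed at $\mu=\sqrt{\alpha_0}$. A local algorithm must evaluate, or dismiss at this level, every pair that it does not report. The threshold algorithm of [11] advances by one position after a reported pair, and otherwise jumps as in line 6. Its cost is estimated in [11] as $O(n\sqrt{n/\alpha_0})$ when $\alpha_0$ is well above the scores encountered. On arbitrary strings the cost can be much larger, even when the output is empty.

THEOREM 8. *Let $16D^2\le\alpha_0\le\beta^2n/16$. There is a string with empty output on which every local algorithm makes $\Omega(n^2)$ evaluations if $k\ge3$, and $\Omega(n^{7/4}\alpha_0^{-1/4})$ if $k=2$. For $k=2$, the threshold algorithm evaluates $O(n^{7/4}\alpha_0^{-1/4})$ unreported pairs on every string.*

PROOF. In the proofs of Theorems 1 and 3, take $K=\mu-2D/\sqrt m$. This is admissible for the given range of $\alpha_0$. Then $\bar\mu=\mu$, so nothing is reported. Those proofs bound the slack at level $\bar\mu$, and so give $\Omega(n^2)$ and $\Omega(n^{7/4}K^{-1/2})$ evaluations respectively.

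For the upper bound, a scale with $\mu\ge4\rho\sqrt L$ has at most one evaluation per row. At any other scale, repeat the proof of Lemma 2 with $d=|g_\mu|$, assigning positions only to the unreported evaluations. These have $g_\mu\ge0$ and obey (3). Their number over all rows is therefore $O(n+\sum_GN'(G)/G)$, where $N'(G)$ counts all pairs of scale $L$ with $|g_\mu|\le G$.

By Lemma 9 in the appendix, this is $O(n+nL^{3/4}\mu^{-1/2})$. Now sum over the scales. The resulting $O(n\log n)$ term is absorbed because $\alpha_0=O(n)$. □

### 6.3 MSS Greater Than a Given Length

The nearly tied pairs in Theorems 1 and 3 have length at least $n/2$, and restricting the length cannot raise the optimum. Both lower bounds therefore persist when only substrings longer than $\gamma_0$ are considered, for any $\gamma_0<n/2$.

## 7. CONCLUSIONS AND FUTURE WORK

We have determined the worst-case cost of local pruning for the MSS over every fixed alphabet. On two letters, the algorithm of [11] has exponent $11/6$. Shuffling its outer loop lowers this to $7/4$, and no local algorithm does better. On three or more letters, neither local deductions nor boxes with fixed facet directions improve on exhaustive search by more than a constant factor in the worst case. The exponent $3/2$ is restored in expectation by any constant rate of noise.

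We have not determined the exact dependence on $\sigma$ for two letters. It would also be interesting to find the corresponding exponents when the null hypothesis is a Markov model.

## APPENDIX

LEMMA 8. *Consider a list of $p$ subsets of $\{1,\ldots,q\}$. Suppose there are no $j_1<j_2<j_3<j_4$ with $j_1,j_3$ in one member of the list and $j_2,j_4$ in another. Then the sizes of the members sum to at most $3p+q$.*

PROOF. Place $1,\ldots,q$ in order around a circle. For each member $\{y_1<\cdots<y_s\}$ with $s\ge4$, draw the $s-3$ chords $y_1y_r$ with $3\le r\le s-1$. Each crosses the segment $y_2y_s$, so it is a diagonal of the $q$-gon.

For the same reason, no other member contains both $y_1$ and $y_r$, so no diagonal is drawn twice. Diagonals of one member share an endpoint, and diagonals of different members do not cross, by the assumption. A convex $q$-gon has at most $q$ pairwise noncrossing diagonals, which gives the bound. □

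LEMMA 9. *Let $k=2$, $G\ge1$ and $0<\mu\le4\rho\sqrt L$. In any string, the number of pairs of scale $L$ with $|g_\mu|\le G$ is $O(nL^{3/4}G^{1/2}\mu^{-1/2})$.*

PROOF. By symmetry, it suffices to count the pairs for which $y_{ij}=\mu\sqrt{j-i}-W_j+W_i$ lies in $[-G,G]$. The Fejér kernel

$$G\int_{-1/G}^{1/G}(1-G|\xi|)\,e^{\mathrm i\xi y}\,d\xi=\Big(\frac{\sin(y/2G)}{y/2G}\Big)^2$$

is nonnegative, and is at least $1/2$ for $|y|\le G$. The count is therefore at most

$$2G\int_{-1/G}^{1/G}\Big|\sum_{L\le j-i<2L}e^{\mathrm i\xi y_{ij}}\Big|\,d\xi. \tag{16}$$

The inner sum is a Toeplitz bilinear form in the vectors $(e^{\mathrm i\xi W_i})_i$ and $(e^{-\mathrm i\xi W_j})_j$. By Parseval's identity, its modulus is at most

$$(n+1)\sup_{\omega\in\mathbb R}\Big|\sum_{L\le l<2L}e^{\mathrm i(\xi\mu\sqrt l+\omega l)}\Big|.$$

We use van der Corput's second derivative test [7, Theorem 2.2]. If a real $C^2$ function $\varphi$ satisfies $0<\Lambda\le|\varphi''|\le3\Lambda$ on an interval of length $L\ge1$, then the sum of $e^{\mathrm i\varphi(l)}$ over the integers of that interval is $O(L\Lambda^{1/2}+\Lambda^{-1/2})$.

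For $\xi\ne0$, the test applies with $\Lambda=|\xi|\mu/(4(2L)^{3/2})$. Our assumptions give $L\Lambda=O(1)$, so the supremum is $O(L^{3/4}(|\xi|\mu)^{-1/2})$. Substituting this into (16) and integrating proves the lemma. □
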